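# Short Proofs of the Learnability Bounds for Bipartite Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal and Roth proved two main theorems on the learnability of bipartite ranking functions: an upper bound on sample complexity in terms of rank-shatter coefficients, and a lower bound in terms of the rank dimension. The first rests on a uniform convergence theorem proved elsewhere, and the central estimate of the second is deferred to a thesis. We prove both from first principles, the first with its original constants and the second in a stronger form. In each case, bilinearity of the ranking error turns the quantity of interest exactly into a linear form in independent random signs. The only probabilistic tools then needed are the inequalities of Jensen and Markov and the bound $\cosh t\le e^{t^2/2}$.

## 1 Introduction

In 2005, Agarwal and Roth [1] carried the PAC theory of learning over to bipartite ranking, where a learner must find a function that scores positive instances above negative ones. Their results resemble those for classification, but the proofs face an extra obstacle. The ranking error is an average over pairs, and pairs that share an instance are dependent. We show that in both of their main theorems this obstacle can be removed by an identity, before any estimate is made.

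### 1.1 Previous Results

The upper bound [1, Theorem 1] is deduced from a uniform convergence theorem of Agarwal et al. [2]. That theorem combines the double-sample method of Vapnik and Chervonenkis [3] with McDiarmid's inequality. The shortest alternative we know is that of Clémençon, Lugosi and Vayatis [4, Section 3], given for i.i.d. labeled examples. It uses Hoeffding's representation of a U-statistic to pass to independent pairs, and then applies symmetrization, McDiarmid's inequality and a bound on a Rademacher average. Usunier, Amini and Gallinari [5] give a Rademacher bound for the bipartite setting, with one random sign per example.

The lower bound [1, Theorem 3] hides a random bit string in both the positive and the negative distribution. It writes the excess error as a sum of $r^2$ pairwise mistakes, where $r$ is the rank dimension, and bounds the probabilities of these mistakes from below. This last step is described in [1] as considerably more involved than its counterpart for classification, and is left to [6]. Our account of it follows the sketch in [1], and we know of no other proof. The minimax lower bound of Clémençon and Robbiano [7] concerns a different, nonparametric model.

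### 1.2 Our Results

For the upper bound, we observe that the difference between the empirical errors on two samples is *linear* in the signs that record swaps between them. This makes the representation by independent pairs, McDiarmid's inequality and the separate bound on a Rademacher average all unnecessary. What remains is the classical one-sample computation.

The saving is larger for the lower bound. We keep the family of positive distributions of [1], but make the negative distribution uniform. The learner's advantage over random ordering is then a single inner product with the hidden bit string, and one application of Jensen's inequality bounds it. No pairwise mistake probabilities, binomial tails or testing lemmas are needed. The bound also improves, from order $\sqrt{r/(m+n)}$ to order $\sqrt{r/\min\{m,n\}}$ for $m\ge r$ positive and $n\ge r$ negative examples.

Several ingredients are borrowed. Swapping with a second sample comes from [3] and is used for ranking in [2, 5]. Identity (3) below is a two-block form of the symmetrized telescoping used by Maurer and Pontil [8, Lemma 9] for general statistics. Identity (4) is a form of the classical relation between the Mann–Whitney statistic and rank sums [9]. Inequality (6) is the Donsker–Varadhan change of measure, applied as in Russo and Zou [10]. Our contribution is the reduction of the two theorems to these elementary steps.

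### 1.3 Organization

Sections 2 and 3 fix the setting and the learning model. The upper bound is proved in Section 4 and the lower bound in Section 5. Section 6 concludes.

## 2 The Bipartite Ranking Problem

Let $\mathcal D_+$ and $\mathcal D_-$ be unknown distributions on an instance space $X$. The learner receives independent samples $\underline x\sim\mathcal D_+^m$ and $\underline y\sim\mathcal D_-^n$. For a ranking function $f:X\to\mathbb R$ and distributions $P,Q$ on $X$, put

$$\ell_f(x,y)=\mathbf I_{\{f(x)<f(y)\}}+\tfrac12\mathbf I_{\{f(x)=f(y)\}},\qquad R_f(P,Q)=\mathbf E_{x\sim P,\,y\sim Q}\,\ell_f(x,y).$$

As an argument of $R_f$, a point stands for the unit mass at that point, and a sequence stands for its empirical distribution. Thus $R_f(\mathcal D_+,\mathcal D_-)$ is the *expected ranking error* of $f$, and $R_f(\underline x,\underline y)$ is its *empirical ranking error*. As in [1], the functions and suprema that occur are assumed measurable.

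The quantity $R_f(P,Q)$ lies in $[0,1]$ and is linear in each of $P$ and $Q$. Since $\ell_f(x,y)+\ell_f(y,x)=1$, we also have

$$R_f(P,P)=\tfrac12 . \tag{1}$$

Both proofs use one estimate. If $a\in\mathbb R^s$ is fixed and $\sigma$ is uniform on $\{-1,1\}^s$, then

$$\mathbf E\,e^{\langle\sigma,a\rangle}=\prod_{i=1}^s\cosh a_i\le e^{\|a\|^2/2}, \tag{2}$$

where $\|\cdot\|$ is the Euclidean norm. The inequality follows by comparing Taylor series, since $(2j)!\ge 2^jj!$.

## 3 Learnability

Fix a class $\mathcal F$ of ranking functions. A *learning rule* $L$ maps each sample $(\underline x,\underline y)$ to a member of $\mathcal F$. Its *excess error* is the $[0,1]$-valued random variable

$$\mathcal E_L=R_{L(\underline x,\underline y)}(\mathcal D_+,\mathcal D_-)-\inf_{f\in\mathcal F}R_f(\mathcal D_+,\mathcal D_-).$$

**Definition 1 (Learnability [1]).** For $\epsilon,\delta\in(0,1)$ and rational $\rho\in(0,1)$, the *sample complexity* $M_L(\epsilon,\delta,\rho)$ is the least $M$ such that $m=\rho M$ and $n=(1-\rho)M$ are positive integers and $\mathbf P\{\mathcal E_L\ge\epsilon\}\le\delta$ for all $\mathcal D_+,\mathcal D_-$. If such an $M$ exists for all $\epsilon,\delta,\rho$, then $L$ is a *learning algorithm* for $\mathcal F$, and $\mathcal F$ is *learnable*.

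## 4 Upper Bound on Sample Complexity

**Definition 2 (Bipartite Rank-Shatter Coefficient [2]).** Given $\underline x\in X^m$ and $\underline y\in X^n$, count the distinct matrices $(\ell_f(x_i,y_j))_{i,j}$ with $f\in\mathcal F$. The largest such count is denoted $r(\mathcal F,m,n)$. (The matrices of [1, 2] have entries $1-\ell_f$, which gives the same count.)

**Theorem 1 ([1, Theorem 1]).** *Suppose that $r(\mathcal F,m,n)\le c_1(mn)^{c_2}$ for all $m,n$, where $c_1>0$ and $c_2\ge0$. Then every rule $L$ that minimizes the empirical ranking error over $\mathcal F$ is a learning algorithm for $\mathcal F$, and*

$$M_L(\epsilon,\delta,\rho)\le\left\lceil\frac{64}{\rho(1-\rho)\epsilon^2}\left(4c_2\ln\frac{16}{\epsilon}+c_2\ln\frac{c_2^2}{e^2\rho(1-\rho)}+\ln\frac{4c_1}{\delta}\right)\right\rceil_\rho .$$

*Here $\lceil t\rceil_\rho$ is the least integer $M\ge t$ with $\rho M$ a positive integer, and $0\ln0=0$.*

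We first prove the uniform convergence theorem of [2], with better constants.

**Theorem 2.** *Let $k=mn/(m+n)$ and $Z=\sup_{f\in\mathcal F}|R_f(\underline x,\underline y)-R_f(\mathcal D_+,\mathcal D_-)|$. For every $\epsilon>0$,*

$$\mathbf P\{Z\ge\epsilon\}\le2\,r(\mathcal F,2m,2n)\,e^{-k\epsilon^2/2}.$$

*Proof.* Draw an independent copy $(\underline x',\underline y')$ of the sample. Let $P$ be the empirical distribution of all $2m$ positive examples, and $Q$ that of all $2n$ negative examples. The difference $\Delta_f=R_f(\underline x,\underline y)-R_f(\underline x',\underline y')$ satisfies

$$\Delta_f=\sum_{i=1}^m\frac{R_f(x_i,Q)-R_f(x_i',Q)}{m}+\sum_{j=1}^n\frac{R_f(P,y_j)-R_f(P,y_j')}{n}. \tag{3}$$

Indeed, by bilinearity the two sums equal $(\Delta_f+C)/2$ and $(\Delta_f-C)/2$, where $C=R_f(\underline x,\underline y')-R_f(\underline x',\underline y)$.

Let $a_f\in\mathbb R^{m+n}$ list the terms of (3). Then $\|a_f\|^2\le1/m+1/n=1/k$. For fixed samples, $a_f$ is determined by the $2m\times2n$ matrix of losses, so it takes at most $N=r(\mathcal F,2m,2n)$ values as $f$ varies.

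Swapping an example with its primed copy preserves the joint law of the samples. It also leaves $P$ and $Q$ unchanged, so its only effect on each $a_f$ is to negate the corresponding coordinate. Hence $\sup_f|\Delta_f|$ has the same law as $\sup_f|\langle\sigma,a_f\rangle|$, where $\sigma$ is a uniform sign vector independent of the samples.

Since $R_f(\underline x',\underline y')$ has mean $R_f(\mathcal D_+,\mathcal D_-)$, we have $Z\le\mathbf E\{\sup_f|\Delta_f|\mid\underline x,\underline y\}$. For $\lambda>0$, Jensen's inequality now gives

$$\mathbf E\,e^{\lambda Z}\le\mathbf E\,\sup_f e^{\lambda|\langle\sigma,a_f\rangle|}\le2N e^{\lambda^2/(2k)}.$$

In the last step we fixed the samples, bounded the supremum by a sum over the at most $2N$ vectors $\pm a_f$, and applied (2). Markov's inequality with $\lambda=k\epsilon$ finishes the proof. □

*Proof (of Theorem 1).* Let $M$ be the stated bound, and put

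$$p=\rho(1-\rho),\qquad u=\frac{pM\epsilon^2}{64},\qquad K=\left(\frac{256\,c_2}{e\,\epsilon^2\sqrt p}\right)^{2c_2},$$

with $K=1$ if $c_2=0$. The choice of $M$ gives $e^u\ge4c_1K/\delta$. We also have $(4mn)^{c_2}\le Ke^u$. This is trivial if $c_2=0$. Otherwise $mn=pM^2$ gives $(4mn)^{c_2}=K(et)^{2c_2}$ with $t=u/(2c_2)$, and $et\le e^t$.

As $L$ minimizes the empirical error, $\mathcal E_L\le2Z$. Theorem 2, with $k=pM$, therefore yields

$$\mathbf P\{\mathcal E_L\ge\epsilon\}\le\mathbf P\{Z\ge\epsilon/2\}\le2c_1(4mn)^{c_2}e^{-8u}\le2c_1Ke^{-u}\le\delta. \qquad\square$$

## 5 Lower Bound on Sample Complexity

**Definition 3 (Rank Dimension [1]).** Pairs of instances $(w_i^{+1},w_i^{-1})$, $1\le i\le r$, are *rank-shattered* by $\mathcal F$ if each $b\in\{-1,1\}^r$ admits an $f_b\in\mathcal F$ with

$$f_b(w_i^{b_i})>f_b(w_j^{-b_j})\quad\text{for all }i,j.$$

The *rank dimension* of $\mathcal F$ is the supremum of the numbers $r$ for which such pairs exist.

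The $2r$ instances are necessarily distinct, because any two of them are separated by some $f_b$.

**Theorem 3.** *Suppose that $\mathcal F$ rank-shatters $r\ge1$ pairs. For every learning rule $L$ and all $m,n\ge1$, there are distributions $\mathcal D_+,\mathcal D_-$ for which*

$$\mathbf E\,\mathcal E_L\ge\frac1{48}\min\left\{1,\sqrt{\frac r{\min\{m,n\}}}\right\}.$$

This contains [1, Theorem 3], which assumes $m+n\ge2r$ and gives the smaller bound

$$\frac1{2^{10}}\sqrt{\frac r{m+n}}\left(1-\sqrt{1-e^{-(2m/(m+n)+1)}}\right)^2\left(1-\sqrt{1-e^{-(2n/(m+n)+1)}}\right)^2 .$$

(Both factors in parentheses lie between $0$ and $1$.)

*Proof.* Let $U$ be uniform on the $2r$ instances and $U_b$ uniform on $\{w_1^{b_1},\dots,w_r^{b_r}\}$, so that $U=(U_b+U_{-b})/2$. Put $\alpha=\frac16\min\{1,\sqrt{r/m}\}$. We take $\mathcal D_-=U$, and choose $\mathcal D_+$ among the distributions

$$\mathcal D_b=(1-\alpha)U+\alpha U_b=U+\tfrac\alpha2(U_b-U_{-b}).$$

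For any $f$, let $v_f\in[-1,1]^r$ have coordinates $R_f(w_i^{-1},U)-R_f(w_i^{+1},U)$. By linearity and (1),

$$R_f(\mathcal D_b,U)=\frac12-\frac\alpha{2r}\langle b,v_f\rangle. \tag{4}$$

The function $f_b$ has error $0$ on $(U_b,U_{-b})$ and error $1/2$ on $(U_b,U_b)$. It thus has error $1/4$ on $(U_b,U)$ and error $1/2-\alpha/4$ on $(\mathcal D_b,U)$. Comparing with (4) gives

$$\mathcal E_L\ge\frac\alpha4-\frac\alpha{2r}\,T,\qquad\text{where } T=\langle b,v_{L(\underline x,\underline y)}\rangle. \tag{5}$$

Now draw $b$ uniformly, and then draw $\underline x\sim\mathcal D_b^m$ and $\underline y\sim U^n$. Let $\Lambda=\prod_{i=1}^m\mathcal D_b(x_i)/U(x_i)$. Each factor equals $1\pm\alpha$ with probability $(1\pm\alpha)/2$, and so has mean $1+\alpha^2$. From $\ln t\le t-1$ we get $\mathbf E\ln\Lambda\le m\alpha^2\le r/36$.

Dividing the probability of an outcome $(b,\underline x,\underline y)$ by $\Lambda$ gives $2^{-r}U^m(\underline x)U^n(\underline y)$. Under this law, $b$ is uniform and independent of the sample. Hence, by Jensen's inequality and (2),

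$$\frac{\mathbf E\,T}4-\mathbf E\ln\Lambda\;\le\;\ln\mathbf E\,\frac{e^{T/4}}{\Lambda}\;=\;\ln\mathbf E_{\underline x\sim U^m,\,\underline y\sim U^n}\,\mathbf E_b\,e^{\langle b,\,v_{L(\underline x,\underline y)}\rangle/4}\;\le\;\frac r{32}. \tag{6}$$

So $\mathbf E\,T\le r/8+r/9<r/4$. By (5), the expected excess error is at least $\alpha/8$ on average over $b$, and therefore for some $b$.

This is the claim with $m$ in place of $\min\{m,n\}$, which already implies the theorem of [1]. To obtain it with $n$, note that $R_f(P,Q)=R_{-f}(Q,P)$ and that $-\mathcal F$ rank-shatters the same pairs. Then apply what we have proved to the rule $(\underline y,\underline x)\mapsto-L(\underline x,\underline y)$. □

**Corollary 1.** *If $\mathcal F$ rank-shatters $r$ pairs and $\epsilon+\delta<1/48$, then every learning algorithm $L$ for $\mathcal F$ satisfies*

$$M_L(\epsilon,\delta,\rho)\ge\frac r{48^2\min\{\rho,1-\rho\}\,(\epsilon+\delta)^2}.$$

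*In particular, every learnable class has finite rank dimension.*

*Proof.* At sample size $M=M_L(\epsilon,\delta,\rho)$ we have $\mathbf E\,\mathcal E_L\le\epsilon+\delta<1/48$ for all distributions. The outer minimum in Theorem 3 must then be its second term, and we solve for $M$. If the rank dimension were infinite, the bound would hold for every $r$, which is impossible. □

*Remark 1.* Corollary 1 of [1] is printed with no restriction on $\epsilon+\delta$, but its derivation needs $M\ge2r$. Under that condition, Theorem 3 gives the stronger bound $M\ge r/(48(\epsilon+\delta))^2$ for all $\epsilon,\delta$. Some restriction is necessary, since a constant function has excess error at most $1/2$ however large $r$ is.

*Remark 2.* Although it is not needed above, identity (3) also shows that finite rank dimension suffices for learnability, a question raised in [1, Section 7]. We pass to level sets, a familiar device in ranking (see, e.g., [11]), and use Sauer's lemma [12]: a set family of VC dimension at most $d$ has at most $(s+1)^d$ traces on $s$ points.

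Let $\mathcal F$ have rank dimension $r<\infty$, and let $\mathcal C$ consist of the sets $\{f\le t\}$ with $f\in\mathcal F$ and $t\in\mathbb R$. If $\mathcal C$ shatters $2s$ points, then any pairing of them is rank-shattered. So $\mathcal C$ has VC dimension at most $d=2r+1$.

In the proof of Theorem 2, both $R_f(\cdot,Q)$ and $1-R_f(P,\cdot)$ are nonincreasing $[0,1]$-valued functions of $f(\cdot)$. On the pooled samples, each is therefore a convex combination of indicators of members of $\mathcal C$. It follows that $a_f$ lies in the convex hull of the vectors

$$\left(\Big(\tfrac{\mathbf I_A(x_i)-\mathbf I_A(x_i')}{m}\Big)_{i\le m},\ \Big(\tfrac{\mathbf I_B(y_j')-\mathbf I_B(y_j)}{n}\Big)_{j\le n}\right),\qquad A,B\in\mathcal C.$$

There are at most $(2m+1)^d(2n+1)^d\le(9mn)^d$ of these, each of squared norm at most $1/k$. Since $|\langle\sigma,\cdot\rangle|$ is convex, the proof of Theorem 2 applies with $N=(9mn)^d$. For fixed $\epsilon$ and $\rho$, the resulting bound tends to $0$ as $M\to\infty$. Hence empirical error minimization learns $\mathcal F$.

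## 6 Conclusion and Open Questions

Both main theorems of [1] reduce to the estimate (2) once one argument of the ranking error is held fixed. For the upper bound that argument is a pooled sample, and for the lower bound it is the uniform distribution.

We leave two questions. First, what is the exact asymptotic constant in Theorem 3? The corresponding constant for classification was found by Kontorovich and Pinelis [13]. Second, is there an equally direct treatment of errors that compare three or more samples at once? In that case the difference of empirical errors can contain cubic terms in the swap signs, so (3) does not extend as it stands.
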